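# Generic Characterizations of Linear Suboptimality for Mathematical Programs with Equilibrium Constraints without Regularity or Surjectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns linear suboptimality in mathematical programs with equilibrium constraints $0\in f(x,y)+Q(x,y)$. Mordukhovich characterized this property for finite-dimensional variables when either $Q=Q(y)$ and $\nabla_xf$ is surjective, or the graph of $Q$ is normally regular and qualification conditions hold. We consider arbitrary closed-graph mappings $Q$ in Asplund spaces. The costs are locally Lipschitzian, with a compactness property of subgradients that is automatic in finite dimensions.

Having fixed a feasible point and the value and strict derivative of $f$ there, we give a pointbased condition that is necessary for linear suboptimality for every such $f$ and sufficient for a dense set of them. This set is residual under a directional Fredholm qualification. In finite dimensions it is residual without any qualification if $Q=Q(y)$ is maximal monotone. The condition thus characterizes linear suboptimality whenever the first-order data of $f$ determine it; in general, not even the full Taylor series does. We also prove that, for $f\in C^1$ and a residual set of right-hand sides, the regularity assumption can be deleted from Mordukhovich's theorem. Here "residual" cannot be replaced by "of full measure."

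**Key words.** variational analysis – equilibrium constraints – linear suboptimality – limiting normals – Baire category – necessary and sufficient conditions

**Mathematics Subject Classification:** 90C30, 90C33, 49J52, 49J53

## 1 Introduction

First-order conditions in nonconvex optimization hold at many points that are not local minimizers, and one may ask which primal property they express. Kruger [13, 14] answered this question for systems of sets. His *weak stationarity* is equivalent, in Asplund spaces, to approximate separation by Fréchet normals at nearby points. Mordukhovich [16, 17] built on it the notion of *linear suboptimality* and looked for *pointbased* criteria. The main object of [17] is the mathematical program with equilibrium constraints (MPEC)

$$\text{minimize }\varphi(w)\ \text{ subject to }\ 0\in f(w)+Q(w),\qquad w=(x,y)\in W:=X\times Y,\tag{1.1}$$

with *base* $f\colon W\to Z$ and *field* $Q\colon W\rightrightarrows Z$. The central result there reads as follows.

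**Theorem A** ([17, Theorem 4.4]). *Let $\dim W<\infty$, let $Z$ be Banach, let $\bar w$ be feasible, and put $\bar z:=-f(\bar w)$. Let $\varphi$ be Lipschitzian around $\bar w$, let $f$ be strictly differentiable at $\bar w$, and let $\operatorname{gph}Q$ be closed around $(\bar w,\bar z)$. Suppose that either*

(a) *$Q=Q(y)$ and $\nabla_xf(\bar w)$ is surjective, or*

(b) *$Z$ is Asplund, $Q$ is $N$-regular and SNC at $(\bar w,\bar z)$, and the Fredholm qualification holds: $0\in\nabla f(\bar w)^*z^*+D^*Q(\bar w,\bar z)(z^*)$ only for $z^*=0$.*

*Then $\bar w$ is linearly suboptimal if and only if*

$$-\nabla f(\bar w)^*z^*\in\partial\varphi(\bar w)+D^*Q(\bar w,\bar z)(z^*)\quad\text{for some }z^*\in Z^*.\tag{1.2}$$

Both alternatives are restrictive. The first requires at least as many parameters as equations. The second fails already for complementarity conditions at biactive points. They are imposed because sufficiency needs a *lower* estimate of the limiting normal cone to the feasible set, whereas the general calculus gives upper estimates.

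The upper estimates have since been sharpened by the directional calculus of Gfrerer [7, 8] and Benko, Gfrerer and Outrata [1]. Exact formulas are known for special structures, for instance for polyhedral systems under directional nondegeneracy [2, Theorem 4.1] and for normal cone mappings of inequality systems under 2-regularity [10]. Genericity theorems such as [4, 19] rely on semialgebraic or complementarity structure. We are not aware of earlier results giving exactness, even generically, for arbitrary closed-graph fields without surjectivity.

We work with closed-graph fields in Asplund spaces and with *subdifferentially compact* costs. These include all locally Lipschitzian costs when $\dim W<\infty$. The results are as follows.

1. Fix $\bar w$, $f(\bar w)$ and $\nabla f(\bar w)$. We construct a cone $K$ from these data and $Q$. The inclusion $0\in\partial\varphi(\bar w)+K$ is necessary for linear suboptimality for all bases with these data, and sufficient for a dense set of them. Under a directional Fredholm qualification it is sufficient for a residual set (Theorem 4.1).
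2. The inclusion is sufficient for *every* base in cases that contain Theorem A and extend it to infinite dimensions. For $\dim W<\infty$ and locally conic graphs, under the directional qualification, we determine exactly when this happens (Theorem 4.3). For $\dim W<\infty$ and under the same qualification, Theorem 4.4 treats bases with a prescribed Taylor polynomial of any degree.
3. For $f\in C^1$ and a residual set of right-hand sides, Theorem A(b) holds with $N$-regularity deleted, simultaneously for all points and costs. The result extends to separable $W$ (Theorem 4.5).
4. In finite dimensions, for a class of fields containing all maximal monotone ones, generic bases admit characterizations with no qualification condition at all (Theorem 5.1).

We do not claim sufficiency for every base in general, and no criterion in terms of the derivatives of $f$ at $\bar w$ can achieve it. Example 5.2 exhibits two complementarity-constrained problems with the same Taylor series at $\bar w$, only one of which has $\bar w$ as a linearly suboptimal point.

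The sufficiency statements are the new part. In finite dimensions, the necessity part of Theorem 4.1 follows from [1, Lemma 2.1 and Theorem 3.1] and the subregularity criterion of [7]. Our directional qualification is that criterion. The idea of placing bumps along a critical sequence also comes from [7], where it serves to destroy metric subregularity; see also [9]. The category argument in Theorem 4.5 is that of Fort [5]. Generic maximality of subdifferentials, in a different setting, appears in Borwein and Wang [3].

Section 2 collects the tools. Section 3 relates linear suboptimality to normals and studies normals under perturbations of constraints. Section 4 treats general MPECs. Section 5 deals with monotone and subdifferential fields and contains the examples.

Throughout, $X$, $Y$ and $Z$ are Asplund spaces, $W\times Z$ carries the sum norm, $\mathbb B$ is the closed unit ball, and $B_r(w):=w+r\mathbb B$. A set is *residual* if it contains a countable intersection of dense open sets. We assume that $\operatorname{gph}Q$ is closed. For statements at a fixed point, local closedness suffices, since the graph may be truncated.

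## 2 Tools of Generalized Differentiation

We use the constructions of [15, 18]. Let $\Omega$ be a closed subset of an Asplund space $E$. For $e\in\Omega$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is

$$\widehat N_\varepsilon(e;\Omega):=\Big\{v\in E^*\ \Big|\ \limsup_{u\to e,\ u\in\Omega}\frac{\langle v,u-e\rangle}{\|u-e\|}\le\varepsilon\Big\},$$

and $\widehat N:=\widehat N_0$ is the Fréchet normal cone. The *limiting normal cone* $N(\bar e;\Omega)$ consists of the weak\* limits of sequences $v_k\in\widehat N(e_k;\Omega)$ with $e_k\to\bar e$. Taking norm limits instead gives the *norm-limiting cone* $N^s(\bar e;\Omega)$; cf. [6]. The two cones agree in finite dimensions.

The *coderivative* of $Q$ is

$$D^*Q(\bar w,\bar z)(z^*):=\{v\mid(v,-z^*)\in N((\bar w,\bar z);\operatorname{gph}Q)\}.$$

The mapping $Q$ is *$N$-regular* at $(\bar w,\bar z)$ if $N=\widehat N$ for its graph at this point. It is *SNC* there if every weak\* null sequence of Fréchet normals to the graph, at points tending to $(\bar w,\bar z)$, is norm null.

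In finite dimensions, the *directional coderivative* $D^*Q((\bar w,\bar z);(u,d))$ is defined like $D^*Q(\bar w,\bar z)$, but using only points $(\bar w,\bar z)+t_k(u_k,d_k)$ with $t_k\downarrow0$ and $(u_k,d_k)\to(u,d)$; see [1, 8].

For $\varphi$ Lipschitzian around $\bar w$, the *limiting subdifferential* $\partial\varphi(\bar w)$ is the nonempty set of weak\* limits of Fréchet subgradients $a_k\in\widehat\partial\varphi(w_k)$ with $w_k\to\bar w$. We call a locally Lipschitzian $\varphi$ *subdifferentially compact* at $\bar w$ if every sequence $a_k\in\widehat\partial\varphi(w_k)$ with $w_k\to\bar w$ has a norm convergent subsequence. This holds if $\dim W<\infty$, and also if $\varphi$ is strictly differentiable at $\bar w$.

Two standard facts are used repeatedly; see [15, Theorems 2.26 and 2.33].

**Ekeland's principle.** *Let $\psi$ be continuous and bounded below on $\Omega$, let $e\in\Omega$, and let $\alpha>0$. Then some $e'\in\Omega$ satisfies $\psi(e')+\alpha\|e'-e\|\le\psi(e)$ and minimizes $\psi+\alpha\|\cdot-e'\|$ on $\Omega$.*

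**Fuzzy rule.** *Let $e$ be a local minimizer on $\Omega$ of a function $\psi$ that is Lipschitzian around $e$, and let $\eta>0$. Then there are $e_1\in B_\eta(e)$, $e_2\in\Omega\cap B_\eta(e)$, $a\in\widehat\partial\psi(e_1)$ and $n\in\widehat N(e_2;\Omega)$ with $\|a+n\|\le\eta$.*

If $v\in\widehat N_\varepsilon(e;\Omega)$ with $\varepsilon>0$, then $e$ locally minimizes $2\varepsilon\|\cdot-e\|-\langle v,\cdot\rangle$ on $\Omega$. The fuzzy rule then gives Fréchet normals within $3\varepsilon$ of $v$ at points arbitrarily close to $e$. Hence

$$v\in N^s(\bar e;\Omega)\iff\text{for each }\varepsilon>0\text{ there is }e\in\Omega\cap B_\varepsilon(\bar e)\text{ with }v\in\widehat N_\varepsilon(e;\Omega).\tag{2.1}$$

In particular, $N^s(\bar e;\Omega)$ is norm closed.

Let $\mathcal L$ be the Banach space of bounded Lipschitzian mappings $h\colon W\to Z$ with the norm $|h|:=\sup\|h\|+\operatorname{Lip}h$. Fix a Lipschitzian function $\beta\colon W\to[0,1]$ with $\beta(w)=1$ for $\|w\|\le1/2$ and $\beta(w)=0$ for $\|w\|\ge1$.

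If $W$ is a Hilbert space, we take $\beta$ to be a $C^\infty$ function of $\|w\|^2$. In that case *all results and proofs remain valid when $\mathcal L$ is replaced by its closed subspace $\mathcal L^1$ of $C^1$ mappings.*

## 3 Linear Suboptimality and Normals to Perturbed Constraints

For two sets put $\vartheta(\Omega_1,\Omega_2):=\sup\{\nu\ge0\mid\nu\mathbb B\subset\Omega_1-\Omega_2\}$.

**Definition 3.1 (linear suboptimality [17]).** *The system $\{\Omega_1,\Omega_2\}$ is linearly subextremal around $\bar e\in\Omega_1\cap\Omega_2$ if*

$$\liminf_{e_i\to\bar e,\ e_i\in\Omega_i,\ r\downarrow0}\ \frac1r\,\vartheta\big([\Omega_1-e_1]\cap r\mathbb B,\,[\Omega_2-e_2]\cap r\mathbb B\big)=0.$$

*A point $\bar w\in C$ is linearly suboptimal for minimizing $\varphi$ on $C$ if $\{\operatorname{epi}\varphi,\,C\times\{\varphi(\bar w)\}\}$ is linearly subextremal around $(\bar w,\varphi(\bar w))$.*

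We use Kruger's extended extremal principle [14], also given in [16, Theorem 5.88]. It states that two locally closed subsets of an Asplund space are linearly subextremal around $\bar e$ if and only if there are $e_{ik}\to\bar e$ in $\Omega_i$ and $n_{ik}\in\widehat N(e_{ik};\Omega_i)$ with

$$\|n_{1k}\|+\|n_{2k}\|=1,\qquad\|n_{1k}+n_{2k}\|\to0.$$

**Proposition 3.2 (reduction to norm-limiting normals).** *Let $C\subset W$ be closed, and let $\varphi$ be subdifferentially compact at $\bar w\in C$. Then $\bar w$ is linearly suboptimal if and only if $0\in\partial\varphi(\bar w)+N^s(\bar w;C)$.*

**Proof.** Near the reference point, the nonzero Fréchet normals to $\operatorname{epi}\varphi$ are the vectors $\lambda(a,-1)$ with $\lambda>0$ and $a\in\widehat\partial\varphi(w')$. These subgradients are uniformly bounded. The Fréchet normal cones to $C\times\{\varphi(\bar w)\}$ are $\widehat N(w;C)\times\mathbb R$. After rescaling, Kruger's condition therefore says that

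$$\|a_k+v_k\|\to0\quad\text{for some }a_k\in\widehat\partial\varphi(w_k'),\ v_k\in\widehat N(w_k;C),\ \ w_k,w_k'\to\bar w.\tag{3.1}$$

If (3.1) holds, a norm convergent subsequence of $a_k$ yields the inclusion. Conversely, let $a\in\partial\varphi(\bar w)$ and $-a\in N^s(\bar w;C)$. By compactness, $a$ is a norm limit of Fréchet subgradients, and (3.1) follows. △

The compactness assumption cannot be dropped. Take $C=W=L^2(0,1)$ and $\varphi(w)=-\int|w|$. The Fréchet subgradients are the functions $-\operatorname{sign}w$ with $w\ne0$ a.e. They have norm one, so (3.1) fails. Yet the Rademacher functions give $0\in\partial\varphi(0)$.

In the rest of this section, $\Gamma\subset W\times Z$ is closed. For continuous $h\colon W\to Z$ put

$$C(h):=\{w\mid(w,-h(w))\in\Gamma\},\qquad\rho_h(w,p):=\|p+h(w)\|.$$

If $h$ is $\ell$-Lipschitzian around $w\in C(h)$, the definition of normals gives

$$(v,-z^*)\in\widehat N\big((w,-h(w));\Gamma\big)\ \Longrightarrow\ v\in\widehat N_{\ell\|z^*\|}(w;C(h)).\tag{3.2}$$

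Let $U\subset W\times Z$ be open and let $0<\mu\le1$. We call $(U,\mu)$ *admissible for $h$* if $h$ has Lipschitz constant less than $\mu/4$ on the projection of $U$ to $W$, and

$$\|v\|\ge\mu\|z^*\|\quad\text{whenever }(v,-z^*)\in\widehat N(e;\Gamma),\ e\in\Gamma\cap U.\tag{3.3}$$

The first two assertions below follow the usual error bound and exact penalty arguments; cf. [12]. The third is a Banach space form of the approximation of normals under set convergence [18, Exercise 6.18].

**Lemma 3.3 (error bound, multipliers, and persistence of normals).** *Let $(U,\mu)$ be admissible for $h$, and put $\kappa:=4/\mu$.*

(i) *If $e=(w,p)\in\Gamma$ and $B_{\kappa\rho_h(e)}(e)\subset U$, then there is $w'\in C(h)$ with $\|w'-w\|\le\kappa\rho_h(e)$.*

*For the next two assertions, let $e=(w,-h(w))\in\Gamma\cap U$, let $\varepsilon>0$, and let $v\in\widehat N_\varepsilon(w;C(h))$.*

(ii) *If $h$ is $\ell$-Lipschitzian around $w$, then there are $e'\in\Gamma$ arbitrarily close to $e$ and $(v',-z^*)\in\widehat N(e';\Gamma)$ with*

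$$\|v'-v\|\le3\varepsilon+\kappa\ell(\|v\|+2\varepsilon).$$

(iii) *For each $r>0$ there is $\delta>0$ such that every $g\in\mathcal L$ with $|g|\le\delta$ admits $w'\in C(h+g)$ with $\|w'-w\|<r$ and $v\in\widehat N_{4\varepsilon}(w';C(h+g))$.*

**Proof.** (i) Ekeland's principle gives $e'\in\Gamma$ with $\|e'-e\|\le\kappa\rho_h(e)$ that minimizes $\psi:=\rho_h+\frac\mu4\|\cdot-e'\|$ on $\Gamma$. Then $e'\in U$, and it suffices to show that $\rho_h(e')=0$.

Suppose not, and let $(a,b)\in W^*\times Z^*$ be a Fréchet subgradient of $\psi$ at a point $(u,q)$ near $e'$. Since $\psi$ is $\mu/2$-Lipschitzian in $u$, we have $\|a\|\le\mu/2$. Moving $q$ towards $-h(u)$ decreases $\psi$ at rate at least $3/4$, so $\|b\|\ge3/4$. The fuzzy rule and (3.3) now give $\mu/2+\eta\ge\mu(3/4-\eta)$ for arbitrarily small $\eta>0$, which is impossible.

(ii) The function $\theta(u):=2\varepsilon\|u-w\|-\langle v,u\rangle$ has Lipschitz constant $L:=\|v\|+2\varepsilon$ and attains a local minimum on $C(h)$ at $w$. By (i), the point $e$ locally minimizes $\theta(u)+L\kappa\rho_h(u,q)$ on $\Gamma$. Every Fréchet subgradient $(a,b)$ of this function near $e$ satisfies $\|a+v\|\le2\varepsilon+L\kappa\ell$. Apply the fuzzy rule with small $\eta\le\varepsilon$.

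(iii) Decrease $r$ so that $B_{2r}(e)\subset U$ and

$$\langle v,u-w\rangle\le2\varepsilon\|u-w\|\quad\text{for }u\in C(h)\cap B_{2r}(w).$$

Put $c:=\kappa(\|v\|+3\varepsilon)$. Choose $\delta$ so small that $(1+\kappa)\delta\le r/2$, that $2c\delta<\varepsilon r$, and that $(U,\mu)$ is admissible for $h+g$ whenever $|g|\le\delta$. By (i), applied to $h+g$, there is $w_0\in C(h+g)$ with $\|w_0-w\|\le\kappa\delta$.

Let $u\in D:=C(h+g)\cap B_r(w)$. The point $(u,-h(u)-g(u))\in\Gamma$ lies within $5r/4+\delta$ of $e$, and $\rho_h\le\delta$ there. By (i), $u$ lies within $\kappa\delta$ of a point of $C(h)\cap B_{2r}(w)$. Consequently

$$\chi(u):=3\varepsilon\|u-w\|-\langle v,u-w\rangle\ge\varepsilon\|u-w\|-c\delta\quad\text{on }D,$$

while $\chi(w_0)\le c\delta$. Ekeland's principle gives $w'\in D$ with $\chi(w')\le c\delta$ that minimizes $\chi+\varepsilon\|\cdot-w'\|$ on $D$. Thus $\|w'-w\|\le2c\delta/\varepsilon<r$. Minimality then gives $\langle v,u-w'\rangle\le4\varepsilon\|u-w'\|$ for all $u\in C(h+g)$ near $w'$. △

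Next we consider what happens when (3.3) fails. An *island* of a closed set $C$ is a nonempty bounded subset that is both open and closed in $C$. By Ekeland's principle, for all $v\in W^*$ and $\varepsilon>0$, every island contains a point $w$ with $v\in\widehat N_\varepsilon(w;C)$. Therefore (2.1) gives

$$N^s(\bar w;C)=W^*\quad\text{if every neighborhood of }\bar w\text{ contains an island of }C.\tag{3.4}$$

Suppose that $W$ and $Z$ are finite-dimensional, with $m:=\dim Z$. Consider continuous mappings $\gamma$ from a neighborhood of $0\in\mathbb R^m$ into $\Gamma$ that have an injective derivative at $0$. We call $\Gamma$ *thick* if the points $\gamma(0)$ are dense in $\Gamma$. We call it *thick near $e$* if they are dense in a relative neighborhood of $e$. These properties are preserved by $C^1$ diffeomorphisms of $W\times Z$.

**Lemma 3.4 (creation of islands).** *Let $(v,-z^*)\in\widehat N((w_0,p_0);\Gamma)$ with $\|z^*\|=1$ and $\|v\|<\varepsilon\le1/4$, and let $0<r\le1$. Then there is $g\in\mathcal L$, vanishing outside $B_r(w_0)$ and with $|g|\le(3+6\operatorname{Lip}\beta)\varepsilon$, such that the following hold.*

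(i) *The set $C(h)$ has an island in $B_r(w_0)$ for every continuous $h$ that equals $g-p_0$ on this ball.*

(ii) *If $W$ and $Z$ are finite-dimensional and $\Gamma$ is thick near $(w_0,p_0)$, the same is true for every continuous $h$ that is uniformly close enough to $g-p_0$ on this ball.*

**Proof.** Choose $\tau\in(0,r/2)$ such that

$$-\langle z^*,p-p_0\rangle\le\varepsilon(\|w-w_0\|+\|p-p_0\|)\quad\text{on }\Gamma\cap B_{2\tau}(w_0,p_0).\tag{3.5}$$

Take a unit vector $d\in Z$ with $\langle z^*,d\rangle>1/2$, and put

$$g(w):=4\varepsilon\tau\Big[\beta\Big(\frac{w-w_0}{2\tau}\Big)-\beta\Big(\frac{w-w_0}{\tau}\Big)\Big]d.$$

Then $|g|\le(2+6\operatorname{Lip}\beta)\varepsilon$, and $g=0$ on $B_{\tau/2}(w_0)$. For $h$ as in (i) we thus have $w_0\in C(h)$.

On the sphere $\|w-w_0\|=\tau$ we have $-h(w)=p_0-4\varepsilon\tau d$. If such a point $w$ belonged to $C(h)$, then (3.5) would give

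$$2\varepsilon\tau<\varepsilon(\tau+4\varepsilon\tau)\le2\varepsilon\tau.$$

Hence the sphere misses $C(h)$, and $C(h)\cap B_\tau(w_0)$ is an island.

In the setting of (ii) we modify $g$. Take $\gamma=(\gamma_1,\gamma_2)$ as in the definition of thickness, with $\gamma(0)=(w',p')$ close to $(w_0,p_0)$, and write $\gamma'(0)=(D_1,D_2)$. Since $D_1$ is injective on $\ker D_2$, there is a linear operator $R\colon W\to Z$ such that $RD_1$ maps $\ker D_2$ isomorphically onto a complement of the range of $D_2$. Then $J:=D_2+tRD_1$ is invertible for all small $t>0$.

Add to $g$ the mapping

$$w\mapsto\big(p_0-p'+tR(w-w')\big)\,\beta\big(2(w-w_0)/\tau\big).$$

By choosing first $(w',p')$ and then $t$, we ensure that $\|w'-w_0\|<\tau/4$ and that the added term has norm at most $\varepsilon$. The values on the sphere are unchanged. Since the sphere is compact and $\Gamma$ is closed, the sphere misses $C(h)$ for all $h$ uniformly close to $g-p_0$.

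Put $\Psi_h(s):=\gamma_2(s)+h(\gamma_1(s))$. For $h=g-p_0$ we have $\Psi_h(0)=0$ and $\Psi_h'(0)=J$. Hence there is $\sigma>0$ such that $\gamma_1(\sigma\mathbb B)\subset B_{\tau/4}(w_0)$ and $\|s-J^{-1}\Psi_h(s)\|\le\sigma/2$ on $\sigma\mathbb B$.

For every sufficiently close continuous $h$, the mapping $s\mapsto s-J^{-1}\Psi_h(s)$ then sends $\sigma\mathbb B$ into itself. Brouwer's theorem gives a zero $s$ of $\Psi_h$, which means that $\gamma_1(s)\in C(h)$. Thus $C(h)\cap B_\tau(w_0)$ is again an island. △

## 4 Characterizations for General MPECs

Fix $(\bar w,\bar z)\in\operatorname{gph}Q$ and a bounded linear operator $A\colon W\to Z$. Let $\mathcal H$ be the closed subspace of those $h\in\mathcal L$ that vanish at $\bar w$ and are strictly differentiable there with $\nabla h(\bar w)=0$. Consider the problems

$$\text{minimize }\varphi(w)\ \text{ subject to }\ 0\in-\bar z+A(w-\bar w)+h(w)+Q(w),\qquad h\in\mathcal H.\tag{$P_h$}$$

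If $h(\bar w)=0$ and $h$ is $\ell$-Lipschitzian on $B_r(\bar w)$, then

$$\big|\beta((\cdot-\bar w)/r)\,h\big|\le(r+1+\operatorname{Lip}\beta)\,\ell.$$

This estimate has two consequences. First, every MPEC (1.1) whose base has value $-\bar z$ and strict derivative $A$ at $\bar w$ coincides near $\bar w$ with some $(P_h)$. Second, *the mappings that vanish near $\bar w$ are dense in $\mathcal H$.*

Let $\Gamma$ be the graph of $w\mapsto-\bar z+A(w-\bar w)+Q(w)$, so that the feasible set of $(P_h)$ is $C(h)$. With $z=p+\bar z-A(w-\bar w)$ we have

$$(v,-z^*)\in\widehat N((w,p);\Gamma)\iff(v-A^*z^*,-z^*)\in\widehat N((w,z);\operatorname{gph}Q).\tag{4.1}$$

A sequence $(w_k,p_k)\to(\bar w,0)$ in $\Gamma$ is *critical* if $t_k:=\|w_k-\bar w\|>0$ and $\|p_k\|/t_k\to0$. A *normal sequence* consists of points $(w_k,p_k)\to(\bar w,0)$ in $\Gamma$ and normals $(v_k,-z_k^*)\in\widehat N((w_k,p_k);\Gamma)$. It is *singular* if $\|z_k^*\|=1$ and $\|v_k\|\to0$. We use two qualification conditions:

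**(F)** There is no singular normal sequence.

**(DF)** There is no critical singular normal sequence.

Clearly (F) implies its directional version (DF). Condition (F) follows from the SNC property and the Fredholm qualification of Theorem A. Indeed, along a singular sequence we may assume that $z_k^*\to z^*$ weak\*, because $Z$ is Asplund. The Fredholm qualification and (4.1) give $z^*=0$, and SNC then gives $\|z_k^*\|\to0$, a contradiction. In finite dimensions, (F) is equivalent to the Fredholm qualification.

Define

$$\begin{aligned}
K_0&:=\{v\mid\limsup_k\langle v,w_k-\bar w\rangle/t_k\le0\text{ for every critical sequence}\},\\
K_1&:=\{v\mid\|v_k-v\|\to0\text{ for some critical normal sequence}\},\\
K&:=\begin{cases}K_0\cup K_1&\text{if (DF) holds},\\ W^*&\text{otherwise}.\end{cases}
\end{aligned}$$

These cones do not depend on $h$. We can now state the main result.

**Theorem 4.1 (generic characterization of linear suboptimality).** *Let $X,Y,Z$ be Asplund, let $\operatorname{gph}Q$ be closed, and let $\varphi$ be subdifferentially compact at $\bar w$. Consider the condition*

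$$0\in\partial\varphi(\bar w)+K.\tag{4.2}$$

(i) *If (4.2) fails, then there is no $h\in\mathcal H$ for which $\bar w$ is linearly suboptimal to $(P_h)$.*

(ii) *If (4.2) holds, then $\bar w$ is linearly suboptimal to $(P_h)$ for a dense set of $h\in\mathcal H$. Under* (DF) *this set is residual.*

(iii) *If* (DF) *holds and $W$ is separable, then $N^s(\bar w;C(h))=K$ for a residual set of $h\in\mathcal H$. For these $h$, condition (4.2) is necessary and sufficient for all subdifferentially compact costs simultaneously.*

*In particular, whenever linear suboptimality of $\bar w$ does not depend on $h\in\mathcal H$, it is equivalent to (4.2).*

**Proof.** If (DF) holds, there is $\mu\in(0,1]$ such that (3.3) is satisfied on the sets

$$U_r:=\{(w,p)\mid\|w-\bar w\|<r,\ \|p\|<\mu\|w-\bar w\|\},\qquad0<r\le\mu.$$

Otherwise the choices $\mu=1/k$ would produce a critical singular sequence. For each $h\in\mathcal H$, the pair $(U_r,\mu)$ is admissible when $r$ is small.

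*Step 1. For every $h\in\mathcal H$,*

$$K_0\subset\widehat N(\bar w;C(h))\subset N^s(\bar w;C(h))\subset K.\tag{4.3}$$

If $w_k\to\bar w$ in $C(h)\setminus\{\bar w\}$, then $(w_k,-h(w_k))$ is critical. This proves the first inclusion. For the last one we may assume (DF).

Along any critical sequence we have $\rho_h(w_k,p_k)=o(t_k)$, and balls of radius $o(t_k)$ around $(w_k,p_k)$ eventually lie in $U_r$. Lemma 3.3(i) gives

$$\operatorname{dist}(w_k;C(h))=o(t_k)\quad\text{along every critical sequence}.\tag{4.4}$$

Hence $\widehat N(\bar w;C(h))\subset K_0$.

Now let $v_k\to v$ in norm, where $v_k\in\widehat N(w_k;C(h))$ and $w_k\to\bar w$. If $w_k=\bar w$ infinitely often, then $v\in\widehat N(\bar w;C(h))\subset K_0$.

Otherwise apply Lemma 3.3(ii) to $v_k$ at $w_k$. Take $\varepsilon=1/k$, take for $\ell$ the Lipschitz constant $\ell_k\to0$ of $h$ on $B_{2t_k}(\bar w)$, and choose $e'$ within $t_k/k$ of $(w_k,-h(w_k))$. This yields a critical normal sequence with $v_k'\to v$, so $v\in K_1$.

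*Step 2. If* (DF) *holds and $v\in K_1$, then $v\in N^s(\bar w;C(h))$ for a residual set of $h$.*

Let $O_n$ be the interior in $\mathcal H$ of the set of $h$ for which $v\in\widehat N_{1/n}(w;C(h))$ at some $w\in C(h)$ with $\|w-\bar w\|<1/n$. By (2.1), it suffices to show that each $O_n$ is dense.

Take a critical normal sequence with $v_k\to v$, and put

$$\beta_k(w):=\beta\big(2(w-w_k)/t_k\big).$$

This function equals $1$ on $B_{t_k/4}(w_k)$ and vanishes outside $B_{t_k/2}(w_k)$. Thus $p_k\beta_k\in\mathcal H$, and

$$|p_k\beta_k|\le\|p_k\|(1+2t_k^{-1}\operatorname{Lip}\beta)\to0.$$

Let $h\in\mathcal H$ vanish on $B_r(\bar w)$ for some $r\le\mu$, and put $h_k:=h-p_k\beta_k$. For large $k$, the pair $(U_r,\mu)$ is admissible for $h_k$, the point $(w_k,p_k)$ lies in $U_r$, and $h_k=-p_k$ near $w_k$. By (3.2), $v_k\in\widehat N(w_k;C(h_k))$. So $v\in\widehat N_{1/(4n)}(w_k;C(h_k))$ for large $k$, and Lemma 3.3(iii) gives $h_k\in O_n$. Since $h_k\to h$ and such $h$ are dense, $O_n$ is dense.

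*Step 3. If* (DF) *fails, then $N^s(\bar w;C(h))=W^*$ for a dense set of $h$.*

Take a critical singular sequence and define $\beta_k$ as above. For large $k$, apply Lemma 3.4 at $(w_k,p_k)$ with $\varepsilon=\|v_k\|+1/k$ and $r=t_k/4$, obtaining $g_k$. The mappings

$$b_k:=g_k-p_k\beta_k\in\mathcal H\tag{4.5}$$

satisfy $|b_k|\to0$, vanish outside $B_{t_k/2}(w_k)$, and equal $g_k-p_k$ on $B_{t_k/4}(w_k)$.

Pass to a subsequence with $t_{k+1}\le t_k/4$ and $\sum|b_k|<\infty$. The balls $B_{t_k/2}(w_k)$ are then disjoint, and $b:=\sum b_k\in\mathcal H$. If $h\in\mathcal H$ vanishes near $\bar w$, then $C(h+b)$ has an island in every neighborhood of $\bar w$. The mappings $h+b$ are dense in $\mathcal H$, and (3.4) applies to them.

By Proposition 3.2, Step 1 gives (i), and Steps 1–3 give (ii). If $W$ is separable, then so is $W^*$, since $W$ is Asplund. Intersect the residual sets of Step 2 over a countable dense subset of $K_1$. Since $N^s$ is norm closed, this and (4.3) give (iii). △

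To write (4.2) as a multiplier rule, let $T$ be the set of $u\in W$ such that $(u,-Au)$ belongs to the contingent cone to $\operatorname{gph}Q$ at $(\bar w,\bar z)$. Denote its polar cone by $T^\circ$.

**Corollary 4.2 (multiplier form).** *Let $W$ and $Z$ be finite-dimensional and let $\varphi$ be locally Lipschitzian. Then (4.2) holds if and only if either $0\in\partial\varphi(\bar w)+T^\circ$, or there are $u\ne0$, $\lambda\ge0$ and $z^*$ with $(\lambda,z^*)\ne0$ such that*

$$-A^*z^*\in\lambda\,\partial\varphi(\bar w)+D^*Q\big((\bar w,\bar z);(u,-Au)\big)(z^*).\tag{4.6}$$

**Proof.** Under the change of variables in (4.1), every critical sequence has a subsequence that approaches $(\bar w,\bar z)$ from a direction $(u,-Au)$ with $u\ne0$. Conversely, every sequence in $\operatorname{gph}Q$ approaching from such a direction gives a critical sequence. Hence $K_0=T^\circ$, and (DF) fails exactly when (4.6) is solvable with $\lambda=0$.

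Under (DF), the multipliers $z_k^*$ in the definition of $K_1$ are bounded by (3.3). Passing to the limit shows that $0\in\partial\varphi(\bar w)+K_1$ is equivalent to (4.6) with $\lambda=1$. Any $\lambda>0$ can be scaled to $1$. △

We next give cases in which no base is exceptional. Put

$$\begin{aligned}
M&:=\{v\mid\|v_k-v\|\to0\text{ for some normal sequence}\},\\
M_*&:=\bigcup_{z^*\in Z^*}\big[A^*z^*+D^*Q(\bar w,\bar z)(z^*)\big].
\end{aligned}$$

Thus (1.2) reads $0\in\partial\varphi(\bar w)+M_*$.

Under (F), inequality (3.3) holds on a full neighborhood of $(\bar w,0)$. Then (4.3) and Lemma 3.3(ii), with $h=0$, give $K_0\subset M$. Moreover, the multipliers in the definition of $M$ are bounded, so they have weak\* convergent subsequences. Therefore

$$\text{(F)}\ \Longrightarrow\ K\subset M\subset M_*,\quad\text{with }M=M_*\text{ if }\dim W<\infty.\tag{4.7}$$

**Theorem 4.3 (characterizations valid for every base).** *In each of the following cases, $N^s(\bar w;C(h))=K$ for all $h\in\mathcal H$. Hence (4.2) characterizes linear suboptimality for all $h\in\mathcal H$ and all subdifferentially compact costs.*

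(a) *$Q=Q(y)$ and $A_x:=A(\cdot,0)$ is surjective. In this case* (F) *holds and $K=M$.*

(b) (DF) *holds and $K_1\subset K_0$. This is so, with $K=M_*$, if* (F) *holds and $Q$ is $N$-regular at $(\bar w,\bar z)$.*

(c) (DF) *holds, $\dim W<\infty$, and $K_1\subset N(0;T)$.*

*Conversely, suppose that* (DF) *holds, that $\dim W<\infty$, and that $\operatorname{gph}Q-(\bar w,\bar z)$ coincides with a cone near the origin, as it does for polyhedral graphs. If $K_1\not\subset N(0;T)$, then there is a linear cost for which $\bar w$ is linearly suboptimal to $(P_h)$ for a residual set of $h$, but not for $h=0$.*

**Proof.** (a) The set $\Gamma$ is invariant under translations by $((\xi,0),A_x\xi)$ for $\xi\in X$. Every Fréchet normal $(v,-z^*)$ therefore satisfies $\langle v,(\xi,0)\rangle=\langle z^*,A_x\xi\rangle$, and the open mapping theorem gives (F).

By Graves' theorem [11], there is $c>0$ with the following property. The equation $A_x\xi+q(\xi)=0$ has a solution with $\|\xi\|\le c\|q(0)\|$ whenever $q$ is $1/c$-Lipschitzian on the ball of that radius around $0$.

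Take a normal sequence with $v_k\to v\in M$, and apply this to $q(\xi)=p_k+h(w_k+(\xi,0))$. We obtain $\xi_k\to0$ such that $w_k':=w_k+(\xi_k,0)$ satisfies $-h(w_k')=p_k+A_x\xi_k$. By invariance, $(v_k,-z_k^*)$ is a Fréchet normal to $\Gamma$ at $(w_k',-h(w_k'))$.

The $z_k^*$ are bounded, and the local Lipschitz constants of $h$ at $w_k'$ tend to zero. So (3.2) and (2.1) give $v\in N^s(\bar w;C(h))$. Now (4.3) and (4.7) complete the proof of (a).

(b) The first claim follows from (4.3). If $Q$ is $N$-regular, then every $v\in M_*$ admits $z^*$ with $(v,-z^*)\in\widehat N((\bar w,0);\Gamma)$, which implies $v\in K_0$. Together with (4.7), this gives $K=K_0=M_*$.

(c) By (4.4) and $\nabla h(\bar w)=0$, the contingent cone to $C(h)$ at $\bar w$ is $T$. In finite dimensions, the limiting normal cone at $0$ to the contingent cone of a closed set is contained in the limiting normal cone to that set [18, Proposition 6.27(a)]. Thus $K_1\subset N(0;T)\subset N(\bar w;C(h))$, and (4.3) applies.

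For the converse, $C(0)-\bar w$ coincides with $T$ near the origin, so $N(\bar w;C(0))=N(0;T)$. Take $v\in K_1\setminus N(0;T)$ and $\varphi=-\langle v,\cdot\rangle$. Then apply Proposition 3.2 and Theorem 4.1(ii). △

By (4.7), cases (a) and (b) contain Theorem A.

The generic characterization also holds for smoother bases. Let $W$ be Euclidean, let $s\ge1$ be an integer, and fix $h_0\in\mathcal H$. Let $\mathcal H^s$ be the Banach space of $C^s$ mappings $W\to Z$ whose derivatives of orders $0,\dots,s$ are bounded and vanish at $\bar w$. Define $K_s$ like $K_1$, with the additional requirement

$$\|p_k+h_0(w_k)\|=o(t_k^s).\tag{4.8}$$

For $s=1$ this is the cone $K_1$ defined earlier. If $h_0\in C^s$, then $K_s$ depends on $h_0$ only through its Taylor polynomial of degree $s$ at $\bar w$.

**Theorem 4.4 (bases with a prescribed Taylor polynomial).** *Let $W$ be Euclidean and let* (DF) *hold. For every $h\in\mathcal H^s$ and every locally Lipschitzian $\varphi$, the condition*

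$$0\in\partial\varphi(\bar w)+(K_0\cup K_s)$$

*is necessary for linear suboptimality of $\bar w$ to $(P_{h_0+h})$. It is also sufficient for all $h$ in a residual subset of $\mathcal H^s$ that is independent of $\varphi$.*

**Proof.** Apply Step 1 of the proof of Theorem 4.1 to $h_0+h$, choosing $e'$ within $t_k^s/k$ of $(w_k,-h_0(w_k)-h(w_k))$. Since $h(w_k)=o(t_k^s)$ and $h_0$ is Lipschitzian, the resulting sequence satisfies (4.8). Thus

$$K_0\subset N(\bar w;C(h_0+h))\subset K_0\cup K_s.$$

Every $h\in\mathcal H^s$ satisfies $\|\nabla^jh(w)\|=o(\|w-\bar w\|^{s-j})$ for $0\le j\le s$. By Leibniz's rule, $\beta((\cdot-\bar w)/r)h\to0$ in $\mathcal H^s$ as $r\downarrow0$. So the mappings vanishing near $\bar w$ are dense in $\mathcal H^s$.

Take such an $h$, take $v\in K_s$ with a corresponding normal sequence, and put

$$h_k:=h-(p_k+h_0(w_k))\beta_k.$$

By (4.8), $h_k\to h$ in $\mathcal H^s$. Near $w_k$ we have $h_0+h_k=h_0-h_0(w_k)-p_k$, whose local Lipschitz constant tends to zero. The $z_k^*$ are bounded by (DF). Hence (3.2) gives $v\in\widehat N_{\varepsilon_k}(w_k;C(h_0+h_k))$ with $\varepsilon_k\to0$.

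For small fixed $r$ and large $k$, the pair $(U_r,\mu)$ is admissible for $h_0+h_k$. Since $\mathcal H^s$ embeds continuously in $\mathcal L$, Lemma 3.3(iii) shows, as in Step 2, that $v\in N(\bar w;C(h_0+h))$ for a residual set of $h$. Intersect these sets over a countable dense subset of $K_s$ and apply Proposition 3.2. △

We now keep the base fixed, perturb only the right-hand side, and consider all feasible points at once.

**Theorem 4.5 (generic right-hand sides).** *Let $W$ be separable, let $f\in C^1(W,Z)$, and let $\operatorname{gph}Q$ be closed. Put $C_p:=\{w\mid p\in f(w)+Q(w)\}$. There is a residual set $P\subset Z$ with the following property. Let $p\in P$, and let $\bar w\in C_p$ be any point at which* (F) *holds for $\bar z=p-f(\bar w)$ and $A=\nabla f(\bar w)$. Then, for every $\varphi$ that is subdifferentially compact at $\bar w$,*

$$\bar w\text{ is linearly suboptimal for }\varphi\text{ on }C_p\iff0\in\partial\varphi(\bar w)+M.$$

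*In particular, if $\dim W<\infty$, then Theorem A*(b) *holds for all bases $f-p$, $p\in P$, without the $N$-regularity assumption.*

**Proof.** By Proposition 3.2, it suffices to show that $N^s(\bar w;C_p)=M$. The inclusion $\subset$ follows from (4.3) and (4.7).

Let $\{V_i\}$ be a countable base of open sets in $W$, and let $\{v^j\}$ be dense in $W^*$. Define

$$O_{ijn}:=\operatorname{int}\{p\in Z\mid v^j\in\widehat N_{1/n}(w;C_p)\text{ for some }w\in C_p\cap V_i\}.$$

The boundary of an open set is closed and nowhere dense. Hence $P:=Z\setminus\bigcup_{i,j,n}\operatorname{bd}O_{ijn}$ is residual.

Let $p\in P$, let (F) hold at $\bar w\in C_p$, and let $v\in M$. We apply Section 3 to $\Gamma':=\operatorname{gph}(f+Q)$, for which $C_p$ corresponds to the constant mapping $h=-p$. Formula (4.1) holds for $\Gamma'$ at the point $(w,f(w)+z)$, with $\nabla f(w)$ in place of $A$.

Since $\nabla f$ is continuous, (F) gives (3.3) for $\Gamma'$ on a neighborhood of $(\bar w,p)$. Since the multipliers defining $v\in M$ are bounded, we also obtain points $(w_k,p_k)\to(\bar w,p)$ in $\Gamma'$ and normals $(v_k,-z_k^*)\in\widehat N((w_k,p_k);\Gamma')$ with $v_k\to v$.

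Fix $n$, a set $V_i\ni\bar w$, and $j$ with $\|v^j-v\|<1/(4n)$. By (3.2), we have $v^j\in\widehat N_{1/(4n)}(w_k;C_{p_k})$ for large $k$. Lemma 3.3(iii), with constant $g$, gives $p_k\in O_{ijn}$. Thus $p\in\operatorname{cl}O_{ijn}$, and $p\in P$ forces $p\in O_{ijn}$.

It follows that $v\in\widehat N_{2/n}(w;C_p)$ for some $w\in C_p\cap V_i$. Since $n$ and $V_i$ were arbitrary, (2.1) gives $v\in N^s(\bar w;C_p)$. The last assertion follows from (4.7). △

## 5 MPECs with Monotone and Subdifferential Fields

In this section all spaces are Euclidean. Without (DF), the dense set in Theorem 4.1(ii) need not be residual. For example, let $W=Z=\mathbb R$, $\bar w=0$, and

$$\Gamma=(\mathbb R_-\times\mathbb R)\cup\{(1/k,0)\mid k\ge1\}.$$

Then $K=\mathbb R$, whereas $C(h)=\mathbb R_-$ for a residual set of $h$.

Thickness excludes this behavior. Suppose that $Q=Q(y)$ and that its graph in $Y\times Z$ is locally a bi-Lipschitzian image of an open subset of $\mathbb R^m$, where $m=\dim Z$. By Rademacher's theorem, the graph of $Q$ in $W\times Z$ is thick near the corresponding points. This covers two main classes.

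- Every maximal monotone field has a thick graph, by Minty's parameterization [18, Theorem 12.15]. This includes normal cone mappings of closed convex sets and subdifferentials of proper l.s.c. convex functions.
- The subdifferential of a function that is prox-regular and subdifferentially continuous at $\bar y$ for $\bar z$ has a graph that is thick near $(\bar w,\bar z)$ [18, Proposition 13.46]. This includes strongly amenable composite potentials.

**Theorem 5.1 (generic characterizations without qualification conditions).** *Let $W$ and $Z$ be finite-dimensional, and let $\operatorname{gph}Q$ be closed.*

(i) *If $\operatorname{gph}Q$ is thick near $(\bar w,\bar z)$, then there is a residual set of $h\in\mathcal H$ such that, for every locally Lipschitzian $\varphi$, the point $\bar w$ is linearly suboptimal to $(P_h)$ if and only if the alternative of Corollary 4.2 holds.*

(ii) *If $\operatorname{gph}Q$ is thick and $f_0\in C^1(W,Z)$, then there is a residual set of $g\in\mathcal L^1$ for which the base $f=f_0+g$ has the following property. For every locally Lipschitzian $\varphi$, a feasible point $\bar w$ of (1.1) is linearly suboptimal if and only if*

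$$-\nabla f(\bar w)^*z^*\in\lambda\,\partial\varphi(\bar w)+D^*Q(\bar w,-f(\bar w))(z^*)\quad\text{for some }(\lambda,z^*)\ne0,\ \lambda\ge0.\tag{5.1}$$

**Proof.** (i) By Theorem 4.1(iii), we may assume that (DF) fails. Construct the mappings $b_k$ in (4.5) using Lemma 3.4(ii). If $h\in\mathcal H$ vanishes near $\bar w$, then $h+b_k\to h$. For large $k$, the set $C(h')$ has an island in $B_{t_k/4}(w_k)$ for all $h'$ near $h+b_k$.

Hence, for each $n$, the set of $h'$ for which $C(h')$ has an island in $B_{1/n}(\bar w)$ has dense interior. By (3.4), $N(\bar w;C(h'))=W^*=K$ for a residual set of $h'$. Apply Proposition 3.2 and Corollary 4.2.

(ii) Let $S_g$ be the feasible set for the base $f_0+g$. With $V_i$ and $v^j$ as in the proof of Theorem 4.5, put

$$O_{ijn}:=\operatorname{int}\{g\in\mathcal L^1\mid v^j\in\widehat N_{1/n}(w;S_g)\text{ for some }w\in S_g\cap V_i\}.$$

The mappings $g$ outside all the boundaries $\operatorname{bd}O_{ijn}$ form a residual set. Take such a $g$, let $\bar w\in S_g$, and put $\Gamma':=\operatorname{gph}(f_0+g+Q)$.

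Suppose first that (F) holds at $\bar w$. Lemma 3.3(iii) allows all small perturbations in $\mathcal L^1$. So the argument for Theorem 4.5, with $p=0$, gives $g-p_k\in O_{ijn}$ and then $g\in O_{ijn}$ for the indices chosen there. Hence $N(\bar w;S_g)=M=M_*$. Since (F) excludes $\lambda=0$, Proposition 3.2 gives the equivalence.

Suppose now that (F) fails. Then (5.1) holds with $\lambda=0$, and $\Gamma'$ has a singular normal sequence with $(w_k,p_k)\to(\bar w,0)$. The set $\Gamma'$ is thick. Fix $V_i\ni\bar w$. Lemma 3.4(ii), with $r=1/k$ and $\varepsilon=\|v_k\|+1/k$, gives $g_k\to0$ in $\mathcal L^1$. For large $k$, the set $S_{g'}$ has an island in $V_i$ for all $g'$ near $g+g_k-p_k$.

Thus $g+g_k-p_k\in O_{ijn}$ for all $j$ and $n$, and so $g\in O_{ijn}$. By (2.1), $N(\bar w;S_g)=W^*$. Hence $\bar w$ is linearly suboptimal for every locally Lipschitzian cost. △

We finish with two examples that mark the limits of these results. In both, the inclusion $p\in f(x,y)+Q(y)$ has a unique solution $y$, which is $\ell$-Lipschitzian in $p$. Every Fréchet normal $(x^*,y^*,-z^*)$ to $\operatorname{gph}(f+Q)$ then satisfies $\|z^*\|\le\ell\|y^*\|$, so (F) holds everywhere. The costs are linear, so linear suboptimality means that $v:=-\nabla\varphi$ is a limiting normal to the feasible set.

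**Example 5.2 (Taylor series do not determine linear suboptimality).** Let $X=Y=Z=\mathbb R^2$, $Q(y)=N(y;\mathbb R^2_+)$, $\bar w=0$, and

$$f(x,y)=(y_1-x_1,\ y_2-x_1-\theta(x_2)),\qquad\varphi(x,y)=x_1+y_1-y_2.$$

The feasible set is given by $y_1=\max\{x_1,0\}$ and $y_2=\max\{x_1+\theta(x_2),0\}$.

If $\theta=0$, then $\varphi=x_1$ on this set. From any feasible point one can decrease $x_1$ by $t$ with a feasible displacement of length at most $\sqrt3\,t$. So $v$ is nowhere an $\varepsilon$-normal for $\varepsilon<1/\sqrt3$, and the origin is not linearly suboptimal.

Now let $\theta(t)=e^{-1/t^2}$, with $\theta(0)=0$. On the part of the feasible set where $-\theta(x_2)<x_1<0$ we have $\varphi=-\theta(x_2)$. There $v$ is a $|\theta'(x_2)|$-normal, so the origin is linearly suboptimal. The two bases have the same Taylor series at the origin.

The same example shows that (4.2) is strictly sharper than (1.2). Delete $x_2$, write $x=x_1$, and put $\theta=0$. Then

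$$\Gamma=\{(x,y,p)\mid y_i=\max\{x+p_i,0\},\ i=1,2\},\qquad v=(-1,-1,1).$$

The vector $(v,(0,-1))$ is normal to $\Gamma$ wherever $x+p_1<0<x+p_2$. Hence $v\in M$, and (1.2) holds.

Along critical sequences, however, $p_k=o(|x_k|)$, so both numbers $x_k+p_{k,i}$ eventually have the sign of $x_k$. With $u_+=(1,1,1)$ and $u_-=(-1,0,0)$ we obtain

$$T=\mathbb R_+u_+\cup\mathbb R_+u_-,\qquad K_0=T^\circ,\qquad K_1=u_+^\perp\cup u_-^\perp.$$

Since $\langle v,u_\pm\rangle=\mp1$, we have $v\notin K$. Thus the origin is not linearly suboptimal for any base with these first-order data. Theorem 4.3(c) applies here, whereas neither case of Theorem A does.

**Example 5.3 (exceptional right-hand sides can have full measure).** Let $S\subset\mathbb R$ be any meager set, and write $S\subset\bigcup_{n\ge1}S_n$ with each $S_n$ compact and nowhere dense. Choose pairwise disjoint discs $B_{r_j}(\zeta_j)\subset\mathbb R^2$ with $\sum r_j\le1/3$ and centers on the lines $\{n\}\times\mathbb R$. We require that the discs centered on the $n$th line miss $\mathbb R\times S_n$, and that their centers accumulate at every point of $\{n\}\times S_n$. They can be chosen inductively, because $S_n$ is nowhere dense and finitely many such discs stay at a positive distance from $\{n\}\times S_n$.

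Take a smooth function $b$ supported in the open unit disc, with $\|\nabla^2b\|\le1/2$ and $c:=\partial_{11}b(0)\ne0$. Put

$$\sigma(\zeta):=\tfrac12\|\zeta\|^2+\sum_jr_j^2\,b\big((\zeta-\zeta_j)/r_j\big).$$

The series and its first derivatives converge uniformly, and $\nabla\sigma-I$ is $1/2$-Lipschitzian. Hence $\sigma$ and its conjugate $\psi:=\sigma^*$ are strongly convex with Lipschitzian gradients. Let $X=\mathbb R$, $Y=Z=\mathbb R^2$, and

$$f(x,y)=(-x,0),\qquad Q=\nabla\psi,\qquad\varphi(x,y)=y_1-(1+c)x.$$

The inclusion $p\in f(x,y)+Q(y)$ means that $y=\nabla\sigma(x+p_1,p_2)$.

At points with $(x+p_1,p_2)=\zeta_j$, the graph of $f+Q$ is smooth and the reduced cost has zero derivative in $x$. So $(v,-z^*)$ is normal to the graph there for some $z^*$.

Now let $p_2\in S_n$, and consider the feasible point with $\bar x=n-p_1$. The centers $\zeta_j$ accumulate at $(n,p_2)$, so $v\in M$ and (1.2) holds for the base $f-p$. However, near this point $C_p$ is the line $y=(x+p_1,p_2)$, along which $\varphi$ has derivative $-c\ne0$ in $x$. The point is therefore not linearly suboptimal.

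The equivalence in Theorem 4.5 thus fails for every $p\in\mathbb R\times S$. Since a meager set $S$ can have full measure, it can fail for almost every right-hand side, even with a strongly convex lower-level problem.
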